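# Two multiplicative bias correction methods for multivariate bounded data: a simple proof of corrected bias and variance expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simple proof, in corrected form, of the pointwise bias and variance expansions of Funke and Kawka (2014) for the multivariate Terrell–Scott and Jones–Linton–Nielsen estimators. Each estimator is reduced to a sample mean with a remainder that is small in mean square, and both expansions are read off. One argument covers all eight asymmetric kernels, for densities that have four bounded continuous derivatives and are positive at the design point. The original statements are not true as printed. We repair the bandwidth condition and several constants, assume $h\log n\to0$ for the Jones–Linton–Nielsen variance, and restrict three kernels near the boundary. Counterexamples show that restrictions of both kinds are needed.

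*Keywords:* Asymmetric kernels, Bias correction, Linearization, Multivariate density estimation

## 1. Introduction

The multiplicative bias correction ("MBC") methods of Terrell and Scott (1980, "TS") and Jones et al. (1995, "JLN") lower the bias of a kernel density estimator and keep it non-negative. Hirukawa (2010) and Hirukawa and Sakudo (2014) adapted them to asymmetric kernels of the kind introduced by Chen (1999, 2000). Funke and Kawka (2014) applied them to the product kernel estimator of Bouezmarni and Rombouts (2010). Their main results, Theorems 2.1 and 2.2, are the subject of this article.

They consider the Gamma ("G"), Modified Gamma ("MG"), Nakagami ("NM"), Reciprocal Inverse Gaussian ("RIG"), Log Normal ("LN"), Birnbaum–Saunders ("BS"), Inverse Gaussian ("IG") and Beta ("B") kernels. The first seven share a form familiar from dispersion models (Jørgensen, 1997):

$$K_{h,y}(z)=\frac{N\sqrt\tau}{\mu\sqrt{2\pi}}\;\omega(t)\,e^{-\tau\Psi(t)},\qquad t=z/\mu. \tag{1.1}$$

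The normalizing constant $N=N(\tau)$ equals 1 for RIG, LN, BS and IG. For the other three it is continuous and, by Stirling's formula, tends to 1 as $\tau\to\infty$.

**Table 1.** Univariate kernels. Here $\rho=y/h$ for $y\ge2h$, and $\rho=1+y^2/(4h^2)$ otherwise. The exponent $r$ is used in Section 2.

| Kernel | $\mu$ | $\tau$ | $\omega(t)$ | $\Psi(t)$ | $r$ |
|---|---|---|---|---|---|
| G | $y+h$ | $y/h+1$ | $1/t$ | $t-1-\log t$ | $1/2$ |
| MG | $h\rho$ | $\rho$ | $1/t$ | $t-1-\log t$ | $1/2$ |
| NM | $h\rho\frac{\sqrt{\rho/2}\,\Gamma(\rho/2)}{\Gamma((\rho+1)/2)}$ | $2\rho$ | $1/t$ | $(t^2-1-2\log t)/4$ | $1/2$ |
| RIG | $y-h$ | $y/h-1$ | $t^{-1/2}$ | $(t+1/t)/2-1$ | $1/2$ |
| LN | $y$ | $1/h$ | $1/t$ | $(\log t)^2/2$ | $1$ |
| BS | $y$ | $1/h$ | $(t^{-1/2}+t^{-3/2})/2$ | $(t+1/t)/2-1$ | $1$ |
| IG | $y$ | $1/(hy)$ | $t^{-3/2}$ | $(t+1/t)/2-1$ | $3/2$ |

The RIG distribution requires $y>h$. For $y\le h$ we keep its formula, $(2\pi hz)^{-1/2}e^{-(z-y+h)^2/(2hz)}$. The Beta kernel has $r=1/2$ and factors as

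$$K^B_{h,y}(z)=c_h\,K^G_{h,y}(z)\,K^G_{h,1-y}(1-z),\qquad c_h=h^{1/h+2}e^{1/h}\,\Gamma(1/h+2)\sim\sqrt{2\pi h}. \tag{1.2}$$

Funke and Kawka write out their argument for the Gamma kernel only. It evaluates covariances through Gamma functions, and it expands the random denominators of the JLN estimator in a geometric series whose remainder is asserted to be small. The closest later work is Igarashi and Kakizawa (2020). According to their abstracts, they redo the JLN variance through four terms arising from the law of total variance, find it inflated by a constant factor, and show that two-regime kernels such as MG lose the bias reduction at the boundary. The inflation already occurs for symmetric kernels (Jones et al., 1995, 1999). For univariate TS estimators see Igarashi and Kakizawa (2015) and Igarashi (2016). We claim no novelty for the corrected constants or for the two-regime effect.

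Our contribution is the proof, which is simpler in four respects.

- One linearization in $L^2$ gives both bias and variance. For JLN it comes from an exact identity, so no series is expanded and no variance is split by conditioning.
- Two deterministic inequalities control the troublesome denominators, so the estimators need no modification. One of them is a covering argument of the type used in regression by Devroye and Wagner (1980) and Spiegelman and Sacks (1980).
- The JLN bias is obtained without computing the second order bias coefficient. Here we make rigorous a substitution used by Jones et al. (1999, equation (2.3)).
- Both variance constants are integrals of normal densities. No product of asymmetric kernels is integrated explicitly.

Section 2 states the theorems and lists every departure from the printed versions, including the condition $h\log n\to0$ and the boundary restrictions for MG, NM and RIG. Section 3 gives the counterexamples and Section 4 concludes. The proofs are in the Appendix.

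## 2. Nonparametric MBC estimation

### 2.1. Definition of the estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathcal S=[0,\infty)^d$, or on $\mathcal S=[0,1]^d$ for the Beta kernel. For vectors put $K_{h,y}(z)=\prod_jK_{h,y_j}(z_j)$ and $\hat f_h(y)=n^{-1}\sum_iK_{h,y}(X_i)$. With a fixed $c\in(0,1)$, the estimators are

$$\hat f_{TS}(x)=\hat f_h(x)^{\frac1{1-c}}\,\hat f_{h/c}(x)^{-\frac c{1-c}},\qquad \hat f_{JLN}(x)=\hat f_h(x)\,\frac1n\sum_{i=1}^n\frac{K_{h,x}(X_i)}{\hat f_h(X_i)}.$$

### 2.2. Bias and variance

The design point $x$ may depend on $n$ and converges to some $x^*\in\mathcal S$. For the Beta kernel we reflect coordinates so that $x_j^*\le1/2$. Each component satisfies either $x_j/h\to\infty$ or $x_j/h\to\kappa_j\in(0,\infty)$. We call $x$ *interior* if all components are of the first kind, and a *boundary vector* otherwise. Put $x_{\min}=\min_jx_j$.

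**Assumption 1.** The density $f$ and its partial derivatives up to order four are continuous and bounded on $\mathcal S$, and $f(x^*)>0$.

**Assumption 2.** $h\to0$ and $nh^{d(r+1/2)+2}\to\infty$.

With the functions of Table 2 evaluated at $y_j$, let

$$A_j=b\,\partial_j+\tfrac12v\,\partial_j^2,\qquad D_j=e_1\partial_j+\tfrac12e_2\partial_j^2+\tfrac16e_3\partial_j^3+\tfrac18v^2\partial_j^4,$$

$$a_1(y;f)=\sum_jA_jf(y),\qquad a_2(y;f)=\sum_jD_jf(y)+\sum_{i<j}A_iA_jf(y).$$

Further let $g(y)=a_1(y;f)/f(y)$ and $\nu(x)=\prod_j(4\pi v(x_j))^{-1/2}$.

**Table 2.** Moment coefficients.

| Kernel | $b$ | $v$ | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|---|
| G | $1$ | $y$ | $0$ | $2$ | $5y$ |
| MG | $0$ | $y$ | $0$ | $0$ | $2y$ |
| NM | $0$ | $y/2$ | $0$ | $1/8$ | $y/4$ |
| RIG | $0$ | $y$ | $0$ | $1$ | $3y$ |
| LN | $y/2$ | $y^2$ | $y/8$ | $7y^2/4$ | $9y^3/2$ |
| BS | $y/2$ | $y^2$ | $0$ | $3y^2/2$ | $9y^3/2$ |
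| IG | $0$ | $y^3$ | $0$ | $0$ | $3y^5$ |
| B | $1-2y$ | $y(1-y)$ | $-2b$ | $2-11v$ | $5bv$ |

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

*(i) For MG, NM and RIG suppose that $x$ is interior. Then*

$$\operatorname{Bias}\hat f_{TS}(x)=\frac{h^2}{c}\left[\frac{a_1^2(x;f)}{2f(x)}-a_2(x;f)\right]+o(h^2).$$

*(ii) For RIG suppose that $x$ is interior. Then*

$$\operatorname{Var}\hat f_{TS}(x)=\begin{cases}n^{-1}h^{-d/2}f(x)\nu(x)\,(\lambda_d(c)+o(1)),&x\text{ interior},\\ O\big(n^{-1}h^{-d(r+1/2)}\big),&x\text{ a boundary vector},\end{cases} \tag{2.1}$$

*where $\lambda_d(c)=\big[1-2c\,(2c/(1+c))^{d/2}+c^{2+d/2}\big]/(1-c)^2$.*

**Theorem 2.2.** *Let Assumptions 1 and 2 hold.*

*(i) For MG, NM and RIG suppose that $h\log(1/h)=o(x_{\min})$. Then*

$$\operatorname{Bias}\hat f_{JLN}(x)=-h^2f(x)\,a_1(x;g)+o(h^2).$$

*(ii) Suppose that $h\log n\to0$, and for RIG that $h\log n=o(x_{\min})$. Then $\operatorname{Var}\hat f_{JLN}(x)$ satisfies (2.1) with $\lambda_d(c)$ replaced by*

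$$\lambda_d^*=4-4(2/3)^{d/2}+2^{-d/2}.$$

**Remark 2.3.** These statements differ from those of Funke and Kawka (2014) as follows.

1. Their Assumption 2 is printed with limit $0$. Their proof needs the limit $\infty$.
2. Their TS bias has the factor $1/(c(1-c))$, and their statement omits the 2 under $a_1^2$. Their JLN variance lacks the factor $\lambda_d^*>1$.
3. We correct $\nu$ for NM and B, and several entries of their tables for $a_1$ and $a_2$. We write the interior variance error in relative form, which is the same for fixed $x$.
4. The condition $h\log n\to0$ is added. It holds whenever $h=O(n^{-\gamma})$ for some $\gamma>0$, and Section 3.1 shows that it cannot be omitted.
5. The conditions on $x$ for MG, NM and RIG are added. They impose nothing further at a fixed point inside the support, and Section 3.2 shows that they cannot be omitted.

We do not claim that the added conditions are the weakest possible. In particular, we do not decide what holds for the JLN estimator with the RIG kernel at interior vectors inside the excluded logarithmic layer.

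### 2.3. MSE convergence rates

At a fixed point inside the support, the proofs use Assumption 2 only through $h\to0$ and $nh^{d/2+2}\to\infty$; see (5.1). The choice $h\asymp n^{-2/(8+d)}$ meets these conditions and also $h\log n\to0$. Under Assumption 1, both estimators therefore have mean squared error $O(n^{-8/(8+d)})$ at such a point, for every kernel and every $d$. Assumption 2 itself would exclude this bandwidth for $d\ge4$.

## 3. Counterexamples to the unrestricted statements

In this section $d=1$. The proofs of the theorems do not depend on it.

### 3.1. Very slowly decreasing bandwidths

Take the Gamma kernel and $x=1$. Let $y_k=2^{2^k}$ and $n_k=\lceil e^{3ky_k}\rceil$, and let $h=1/k$ for $n_k\le n<n_{k+1}$. Let $\phi$ be a smooth density that is positive exactly on $(0,1)$, and put

$$f(y)=c_0\,\phi(y/3)+\sum_{k\ge1}n_k^{-1}\phi(y-y_k),$$

where $c_0$ makes the total mass one. Assumptions 1 and 2 hold.

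Let $n=n_k$. With probability tending to $1/e$, one observation $Y$ lies in $[y_k,y_k+1]$, all other observations $X_i$ lie below $\sqrt{y_k}+1$, and at least a fixed fraction of them lie in $[1,2]$. Condition on this event and on the other observations. Then $Y-y_k$ has density $\phi$.

We have $K_{h,y}(z)\asymp(h(y+h))^{-1/2}e^{-(z-y-y\log(z/y))/h}$. Hence all kernel values are at most $n^{o(1)}$ and, uniformly,

$$K_{h,1}(Y)=n^{-1/3+o(1)},\quad K_{h,Y}(Y)=n^{o(1)},\quad K_{h,Y}(X_i)\le n^{-2},\quad \hat f_h(X_i)=n^{o(1)},\quad\hat f_h(1)=n^{o(1)}.$$

Deleting the contribution of $Y$ to $\hat f_h(1)$ and to each $\hat f_h(X_i)$ now gives

$$\hat f_{JLN}(1)=J_0+J_1\,\frac{K_{h,1}(Y)}{K_{h,Y}(Y)}+O(n^{-1+o(1)}),$$

where $J_0$ and $J_1=n^{o(1)}$ do not depend on $Y$. The quotient is $n^{-1/3+o(1)}$. It is at least twice as large on the first third of $[y_k,y_k+1]$ as on the last third. The variance is therefore at least $n^{-2/3-o(1)}$, whereas (2.1) would give $n^{-1+o(1)}$.

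### 3.2. MG, NM and RIG at the boundary

Let $x=\kappa h$ and $f(0)>0$.

The MG and NM kernels have mean $y+h\xi(y/h)$, where $\xi(s)=(1-s/2)_+^2$. Thus

$$E\hat f_h(y)=f(y)+h\xi(y/h)f'(y)+O(h(y+h)).$$

Insert this into (5.3) and (5.5) below, which are valid at the boundary. For $\kappa=2$ the TS bias is $-(1-c)hf'(0)+o(h)$. For $\kappa\ge2$ the JLN bias is $-hf'(0)E\xi(Y/h)+o(h)$, where $Y$ has density $K_{h,x}$ and the expectation is a positive constant. Both have exact order $h$ if $f'(0)\ne0$. By a diagonal argument, the JLN expansion also fails when $\kappa\to\infty$ slowly enough.

For RIG, fix $n$ and $h$ and let $t\to0$. All observations lie in $[t,t+t^2]$ with probability of order $t^{2n}$. On this event, up to errors $O(\log(1/t))$,

$$\log\hat f_{JLN}(x)=\frac{h\,[1-2(\kappa-1)^2]}{2t},\qquad\log\hat f_{TS}(x)=\frac{h\,[(1-c\kappa)^2-(\kappa-1)^2]}{2(1-c)t}.$$

For $\kappa$ slightly above 1, both estimators therefore have infinite mean.

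## 4. Conclusion

Under the conditions of Section 2, each MBC estimator is a sample mean up to a negligible remainder. In the interior its rescaled summand tends to a combination of two normal densities, which explains why the variance factors do not depend on the kernel. The proof uses the kernels only through Lemma 5.1, so it extends to other kernels with those properties. Our results are pointwise, and we make no claim about integrated errors.

## 5. Appendix

Throughout, $n$ is large. The positive constants $C$ and $\eta$ do not depend on $n$ and may change from line to line. A random variable with $L^2$ norm $O(a)$ is written $O_2(a)$. We ignore the null set $\partial\mathcal S$, write $K_y=K_{h,y}$, and put

$$u(y)=E\hat f_h(y),\qquad M(y)=\sup_zK_y(z),\qquad\sigma_j=\sqrt{hv(x_j)},\qquad V=\prod_j\sigma_j^{-1}.$$

Since $x_j\ge\eta h$ and $v(x_j)\asymp x_j^{2r}$, Assumption 2 gives

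$$V\to\infty,\qquad V=O(h^{-d(r+1/2)}),\qquad V/n=o(h^2). \tag{5.1}$$

Fix $\delta\le1/4$ such that $f(y)>0$ whenever $\max_j|y_j-x_j^*|\le2\delta$. We use one of two windows $W$, each with a number $\Lambda$.

- The *full window* is $\{y\in\mathcal S:\max_j|y_j-x_j^*|\le\delta\}$, with $\Lambda=1/h$. It is never used for RIG.
- The *reduced window* also requires $y_j\ge x_j/2$ for all $j$, and has $\Lambda=x_{\min}/h$. It is used only for MG, NM and RIG with $x$ interior.

Let $\varphi_a$ be the $N(0,aI_d)$ density. Products such as $\sigma s$ are taken componentwise.

### 5.1. Preliminaries

The first lemma involves no sample. It is verified in Section 5.3.

**Lemma 5.1.**

*(a) Let $k\in\{0,1,2\}$ and let $\phi$ have bounded continuous derivatives of orders $0,\dots,2k$. Uniformly on $W$,*

$$\int K_y\phi=\phi(y)+\sum_{1\le i\le k}h^ia_i(y;\phi)+o(h^k).$$

*For MG and NM with $k\ge1$, the window must be the reduced one.*

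*(b) $M(x)\le CV$, $K_y(y)\ge\eta M(y)$ on $W$, and $\int_WK_xM^k=O(V^k)$ for each $k\ge1$.*

*(c) If $x$ is interior, then $V^{-1}K_{x+\sigma s}(x+\sigma t)\to\varphi_1(t-s)$ locally uniformly.*

*(d) $K_{h,x}\le CK_{h/c,x}$.*

*(e) There is a countable partition of $\mathcal S\setminus W$ into cells $Q$ such that*

$$\int_{\mathcal S\setminus W}K_x+\sum_Q\ \sup_{y,z\in Q}\frac{K_x(y)}{K_y(z)}\le\zeta:=h^{-C}e^{-\eta\Lambda}.$$

By (a), $u\asymp1$ on $W$. Let $Z(y)=\hat f_h(y)/u(y)-1$.

**Lemma 5.2.** *Fix $k\ge1$. Let $y\in W$ and $\beta=M(y)/(nu(y))$. Given any value of $X_1$, we have $\|Z(y)\|_k\le C(\sqrt\beta+\beta)$. Given $X_1=y$, we also have $\|(1+Z(y))^{-1}\|_k\le C$.*

*Proof.* The variables $\xi_i=K_y(X_i)/u(y)$ lie in $[0,n\beta]$ and have mean 1, so their variance is at most $n\beta$. For $T=n^{-1}\sum_{i\ge2}(\xi_i-1)$, Bernstein's inequality gives

$$P(|T|\ge t)\le2e^{-t^2/(2\beta(1+t))}.$$

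Since $|Z(y)-T|\le\beta$, integration yields the first claim. If $X_1=y$, then $1+Z(y)\ge\eta\beta$ by (b), and also $1+Z(y)\ge T+1/2$. Splitting at $T=-1/4$ bounds the $k$-th negative moment by $4^k+2(\eta\beta)^{-k}e^{-1/(40\beta)}\le C$. ∎

For a function $\psi=\psi_n$ write $L_n\psi=n^{-1}\sum_i(\psi(X_i)-E\psi(X_1))$. Suppose that $|\psi|\le CV$ and $\int|\psi|\le C$. Then $E\psi(X_1)=O(1)$ and $\operatorname{Var}L_n\psi=O(V/n)$. If moreover $V^{-1}\psi(x+\sigma\,\cdot)\to\chi$ in $L^1$, boundedness gives convergence in $L^2$. The substitution $z=x+\sigma t$ then gives

$$\operatorname{Var}L_n\psi=\frac Vn\Big(f(x)\int\chi^2+o(1)\Big). \tag{5.2}$$

We evaluate this with $\int\varphi_a\varphi_{a'}=(2\pi(a+a'))^{-d/2}$ and $(4\pi)^{-d/2}V=h^{-d/2}\nu(x)$. Adding a remainder $O_2(V/n)$ to $L_n\psi$ changes the variance by $o(V/n)$ and the mean by $o(h^2)$.

### 5.2. Proofs of the theorems

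**Proof of Theorem 2.1.** Let $F=\hat f_h(x)$ and $F'=\hat f_{h/c}(x)$. Their means $u$ and $u'$ tend to $f(x^*)$. The estimator is $\Phi(F,F')=F\,(F/F')^{c/(1-c)}$, which is at most $CF$ by (d).

Put $\Delta=|F-u|+|F'-u'|$. The first order Taylor polynomial of $\Phi$ at $(u,u')$ has error at most $C\Delta^2$. For $\Delta\le f(x^*)/2$ this is Taylor's theorem. For larger $\Delta$ it holds because both $\Phi$ and the polynomial are $O(1+\Delta)$. Lemma 5.2 gives $\|\Delta\|_4^2=O(V/n)$, so

$$\hat f_{TS}(x)=\Phi(u,u')+L_n\psi+O_2(V/n), \tag{5.3}$$

where $\psi=\partial_1\Phi(u,u')K_{h,x}+\partial_2\Phi(u,u')K_{h/c,x}$.

*Bias.* By (a), $\log u=\log f+hg+h^2(a_2/f-g^2/2)+o(h^2)$ at $x$. The same holds for $u'$ with $h/c$ in place of $h$. Forming $\log\Phi(u,u')$ multiplies the three terms by $1$, $0$ and $-1/c$. Exponentiating proves (i).

*Variance.* The coefficients in $\psi$ tend to $1/(1-c)$ and $-c/(1-c)$. Hence $|\psi|\le CV$ and $\int|\psi|\le C$, which settles the boundary case. In the interior, (c) and Scheffé's lemma give (5.2) with $\chi=(\varphi_1-c\varphi_{1/c})/(1-c)$. Finally, $\int\chi^2=(4\pi)^{-d/2}\lambda_d(c)$. ∎

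**Proof of Theorem 2.2.** *Observations outside $W$.* Suppose a cell $Q$ contains $m\ge1$ observations. For each $X_i\in Q$ we have $n\hat f_h(X_i)\ge m\inf_{z\in Q}K_{X_i}(z)$. On summing over these observations, $m$ cancels. By (e), for every sample,

$$\sum_{X_i\notin W}\frac{K_x(X_i)}{n\hat f_h(X_i)}\le\zeta.$$

These observations thus contribute at most $\zeta\hat f_h(x)=O_2(\zeta)$ to the estimator.

*Observations inside $W$.* Put $w(y)=1_W(y)K_x(y)u(x)/u(y)$, so that $w\le CK_x$. With $Z_0=Z(x)$ and $Z_i=Z(X_i)$, the rest of the estimator is exactly

$$\frac1n\sum_iw(X_i)\frac{1+Z_0}{1+Z_i}=\frac1n\sum_iw(X_i)\,(1+Z_0-Z_i+R_i),\qquad R_i=\frac{Z_i(Z_i-Z_0)}{1+Z_i}. \tag{5.4}$$

Given $X_1=y\in W$, Lemma 5.2 with $k=12$ gives $\|R_1\|_4\le C(\beta_y+\beta_y^2)$, where $\beta_y=(V+M(y))/n$. So $E[w(X_1)R_1^4]=O((V/n)^4)$ by (b). The average $\bar w=n^{-1}\sum_iw(X_i)\le C\hat f_h(x)$ has bounded moments. By the Hölder and Cauchy–Schwarz inequalities,

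$$E\Big(\frac1n\sum_iw(X_i)R_i\Big)^2\le\big(E\bar w^3\big)^{1/2}\big(E[w(X_1)R_1^4]\big)^{1/2}=O((V/n)^2).$$

What remains of (5.4) is $n^{-2}\sum_{i,l}H(X_i,X_l)$, where

$$H(y,z)=w(y)\Big(1+\frac{K_x(z)}{u(x)}-\frac{K_y(z)}{u(y)}\Big).$$

By (b), $EH(X_1,X_2)^2=O(V^2)$, and $E|H(X_1,X_1)|^k=O(V^{2k-1})$ for $k=1,2$. The diagonal terms therefore contribute $O_2(V/n)$.

For the other terms we use the projection of Hoeffding (1948). Note that $EH(y,X_1)=w(y)$, and put $\theta=Ew(X_1)$. The function $H(y,z)-w(y)-EH(X_1,z)+\theta$ has mean zero in each argument. Its values at different unordered pairs of observations are therefore orthogonal, and it also contributes $O_2(V/n)$. Absorbing a factor $(n-1)/n$ into the remainder, we obtain

$$\hat f_{JLN}(x)=\theta+L_n\psi+O_2(V/n+\zeta), \tag{5.5}$$

$$\theta=u(x)\int_WK_x\frac fu,\qquad\psi(z)=w(z)+\frac{\theta}{u(x)}K_x(z)-\int_Ww(y)\frac{f(y)}{u(y)}K_y(z)\,dy.$$

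*Bias.* Use the reduced window for MG, NM and RIG, and the full one otherwise. Then $\zeta=o(h^2)$. By (a),

$$f/u=1-hg+h^2q+o(h^2)$$

uniformly on $W$. Here $g$ is twice continuously differentiable, and $q$ is a continuous function whose form is irrelevant. Cut both off smoothly outside the full window, and apply (a) to $g$ with $k=1$ and to $q$ with $k=0$. Together with (e), this gives

$$\int_WK_x\frac fu=\frac{f(x)}{u(x)}-h^2a_1(x;g)+o(h^2).$$

Multiplying by $u(x)$ proves (i).

*Variance.* Use the reduced window for RIG only. By (5.1), $\log(1/h)\le\log n$, so the hypothesis of (ii) gives $\zeta=O(1/n)$. By (b), $|\psi|\le CV$ and $\int|\psi|\le C$, which settles the boundary case.

Let $x$ be interior. We have $\theta/u(x)\to1$. The factors $w/K_x$ and $f/u$ are bounded on $W$ and tend to 1 at $x+\sigma s$. By (c),

$$V^{-2}\,1_W(x+\sigma s)\,K_x(x+\sigma s)\,K_{x+\sigma s}(x+\sigma t)\to\varphi_1(s)\varphi_1(t-s).$$

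The left side has integral at most 1, so by Scheffé's lemma the convergence holds in $L^1(ds\,dt)$. Integrating over $s$, the rescaled integral term of $\psi$ tends to $\varphi_1*\varphi_1=\varphi_2$ in $L^1$. Likewise, each of the first two terms tends to $\varphi_1$. Hence (5.2) holds with $\chi=2\varphi_1-\varphi_2$, and $\int\chi^2=(4\pi)^{-d/2}\lambda_d^*$. ∎

### 5.3. Proof of Lemma 5.1

**(a)** Let $Y$ have the univariate density $K_y$, with $y\ge2h$ for MG, NM and RIG. Put $P_l(s)=\sum_{i=0}^l\frac{(l+i)!}{i!(l-i)!}(s/2)^i$. The classical moments are as follows.

| Kernel | $EY^l$ | Kernel | $EY^l$ |
|---|---|---|---|
| G | $\prod_{i=1}^l(y+ih)$ | LN | $y^le^{l^2h/2}$ |
| MG | $\prod_{i=0}^{l-1}(y+ih)$ | BS | $y^l(P_l(h)+P_{l-1}(h))/2$ |
| B | $\prod_{i=1}^l\frac{y+ih}{1+(i+1)h}$ | IG | $y^lP_{l-1}(hy)$ |
| NM | $y^l\,\Gamma(\frac{\rho+l}2)\Gamma(\frac\rho2)^{l-1}\Gamma(\frac{\rho+1}2)^{-l}$ | RIG | $\mu^lP_l(h/\mu)$ |

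Expanding them shows that $m_l=E(Y-y)^l$ satisfies

$$m_1=hb+h^2e_1,\qquad m_2=hv+h^2e_2,\qquad m_3=h^2e_3,\qquad m_4=3h^2v^2,$$

up to errors $O(h^3)$, uniformly for bounded $y$. The one exception is $m_2$ for NM. There Stirling's series gives the error $O(h^3/y)$, which is $o(h^2)$ on the reduced window. Also $m_6=O(h^3)$, and by scaling this bound persists for $y<2h$ for MG and NM.

Now expand $\phi$ at the vector $y$ to order $2k$. For every $\epsilon>0$ the remainder is at most $\epsilon|Y-y|^{2k}+C_\epsilon|Y-y|^6$, uniformly on $W$. Taking expectations, with independent components, proves (a).

For (b)–(e) we first treat the kernels (1.1). By the product structure we may take $d=1$, except at the end of (e). Table 1 shows that $\omega(1)=\Psi''(1)=1$, that $\Psi(1)=\Psi'(1)=0$, and that

$$\Psi(t)\ge\eta\min(\log^2t,|\log t|),\qquad|t\Psi'|\le C(1+\Psi),\qquad|t\omega'|\le C\omega. \tag{5.6}$$

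If $r\ge1$, then $\mu=y$, and $\tau\ge\eta/h$ for bounded $y$. If $r=1/2$, then $\mu=y+O(h)$ and $\mu\asymp h\tau\asymp y+h$, provided $y\ge2h$ for RIG. Thus $\tau\to\infty$ at $y=x$, except for G, MG and NM at a boundary point. For these three kernels,

$$hK_y(hz)\propto z^\alpha e^{-(z/s)^p},\qquad0<\alpha\le y/h, \tag{5.7}$$

where $p\in\{1,2\}$, and $\alpha$ and $s>0$ are continuous functions of $y/h\in[0,\infty)$.

**(b)** The function $\omega e^{-\tau\Psi}$ decreases in $\tau$ and is bounded at $\tau=1$, or at $\tau=2$ for NM. So $M(y)\le C\sqrt\tau/\mu$ on $W$.

Conversely, $K_y(y)\ge\eta\sqrt\tau/\mu$ for all $y>0$, provided $y\ge2h$ for RIG. Indeed, if $r\ge1$ or $y\ge2h$, then $y/\mu=1+O(1/\tau)$ stays in a compact subset of $(0,\infty)$, so $\tau\Psi(y/\mu)=O(1)$. Otherwise use (5.7) and $(y/h)^\alpha\ge e^{-1/e}$.

At $y=x$ we have $\sqrt\tau/\mu\asymp V$, which gives the first two claims. If $\tau$ stays bounded at $x$, then $M(y)\le C/h\le CV$ on $W$. Otherwise $M(y)\le CV(x/y)^r$, and $\sqrt\tau\int t^{-rk}\omega e^{-\tau\Psi}dt=O(1)$ by (5.6). The third claim follows in both cases.

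**(c)** At $y=x+\sigma s$ we have $\tau\to\infty$, $\mu=y+o(\sigma)$ and $\mu/\sqrt\tau\sim\sigma$. Thus $(x+\sigma t)/\mu=1+(t-s+o(1))/\sqrt\tau$. Insert this into (1.1).

**(d)** Let primes refer to the bandwidth $h/c$. If $\tau\to\infty$, then $\tau'/\tau\to c<1$ and $\mu'/\mu=1+O(1/\tau)$. By (5.6), the prefactors of the two kernels are comparable, and

$$\tau'\Psi(z/\mu')\le\tau'(1+C/\tau)\Psi(z/\mu)+C\le\tau\Psi(z/\mu)+C.$$

Otherwise use (5.7). Increasing $h$ lowers $\alpha$ and strictly raises the scale $hs$. This scale is $h$ for G and MG. For NM it is $h\rho\,\Gamma(\rho/2)/\Gamma((\rho+1)/2)$, where $h\rho$ does not decrease with $h$ and the Gamma quotient strictly increases. Since $x/h$ converges, the ratio of the kernels at $hz$ is at most $Cz^{\alpha-\alpha'}e^{-\eta z^p}\le C$.

**(e)** Let $\mu$ and $\tau$ belong to $x$, and put $t=y/\mu$. We first show that $\tau\Psi(t)\ge\eta\Lambda$ outside $W$. If $|y-x^*|>\delta$, then $|t-1|\ge\delta/(2\mu)\ge\eta$. For $r\ge1$ this suffices, since $\tau\ge\eta/h$. For $r=1/2$, convexity of $\Psi$ gives $\Psi(t)\ge\eta|t-1|\ge\eta/\mu$, and $\tau\asymp\mu/h$. In the remaining case the window is reduced and $y<x/2$. Then $t\le2/3$ and $\tau\asymp x/h$.

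Put $K^*(y)=K_x(y)e^{\epsilon\tau\Psi(t)}$ for a small fixed $\epsilon>0$. Then $K_x\le K^*$ everywhere, and $K_x\le e^{-\eta\Lambda}K^*$ outside $W$. Since $\eta h\le\mu\le C$,

$$K^*(y)\le h^{-C}\min(y^\gamma,y^{-4}). \tag{5.8}$$

If $\tau\to\infty$, this holds with $\gamma=2$ by (5.6). Otherwise it holds with some $\gamma>0$ by (5.7), because $\alpha$ has a positive limit.

Let $y$ and $z$ lie in the same dyadic block $[a,2a)$, where $a\in2^{\mathbb Z}$. Differentiation gives

$$|z\,\partial_z\log K_y(z)|\le C(1+a)/h,$$

with an extra factor $1+1/a$ for IG and RIG. Round this bound up and cut the block into that many equal cells. Within a cell, by the proof of (b),

$$K_y(z)\ge K_y(y)/e\ge\eta(1+a)^{-3/2}.$$

For RIG, $K_y(y)=(2\pi hy)^{-1/2}e^{-h/(2y)}$, so the last bound carries the factor $e^{-h/(2y)}$. As $h/(2y)\le1+\Psi(t)$, multiplying $K^*$ by $e^{h/(2y)}$ preserves (5.8). Consequently

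$$\sum_Q\sup_{y,z\in Q}\frac{K^*(y)}{K_y(z)}\le h^{-C}\sum_{a\in2^{\mathbb Z}}\min(a^\gamma,a^{-4})(1+a)^{5/2}\le h^{-C}.$$

For IG and RIG the series has the extra factor $1+1/a$, and it still converges because $\gamma=2$. Also $\int K^*\le h^{-C}$.

In $d$ dimensions, intersect the products of these cells with $\mathcal S\setminus W$. There $K_x(y)\le e^{-\eta\Lambda}\prod_jK_j^*(y_j)$. The resulting sum and integral factorize, which proves (e).

**The Beta kernel.** Apply the results for G to both factors of (1.2). On $W$ we have $1-y\ge1/4$, so $c_hK^G_{h,1-y}(1-z)$ is at most $C$, and is at least $\eta$ when $z=y$. This gives (b). Multiplying the two limits gives (c), since $1/x+1/(1-x)=1/v(x)$. Multiplying the two inequalities gives (d). For (e), take $c_h$ times the product of the two functions $K^*$, and intersect the cells for $y$ with those for $1-y$. ∎
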